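# The Resolution of Magnitude-Preserving Ranking: SVRank and the Arithmetic of ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratings are usually integers, while the preferences behind them are not. This paper asks how small a difference of preference can be recovered from integer ratings by SVRank, the ranking algorithm based on the pairwise ε-insensitive cost. The answer depends on the arithmetic of ε. If ε = p/q, some optimal scoring function takes only multiples of 1/q as values. If ε is irrational, the optimum can be unique and free of ties, even with binary labels. For ratings obtained by rounding a Gaussian quality plus Gaussian noise, we show that the error of SVRank is exactly Percival's variational functional for a twist map. When both Gaussians are wide, most values of ε give an analytic optimum that preserves every magnitude up to an exponentially small relative error. For the same distribution, apart from countably many noise levels, every rational ε gives a step function, and a topologically generic ε gives a function whose derivative vanishes almost everywhere. At low noise, every irrational ε gives a devil's staircase. We also show that the regularized algorithm converges to these optima.

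## 1 Motivation

Cortes, Mohri and Rastogi (2007) proposed learning a scoring function whose differences reproduce the differences between ratings. They gave two algorithms. MPRank squares the error made on each pair. SVRank takes its absolute value and forgives the first ε of it. Most of their experiments use integer ratings, and such ratings are much coarser than the list one wants to return. It is therefore natural to ask how finely each algorithm separates items when data is unlimited.

For MPRank the answer is immediate. Its error is twice the variance of the residual, so it learns the expected rating up to a constant. For SVRank, the known results on piecewise linear costs all point to quantization. Pointwise ε-insensitive regression on integer labels always has an optimum with values in ℤ ± ε, where the kinks of its conditional error lie. More generally, a polyhedral pointwise cost on a finite label set needs only finitely many predictions (Finocchiaro et al., 2019). In bipartite ranking, Uematsu and Lee (2017) showed that the hinge loss leads to granular scores with ties, and Gao and Zhou (2015) proved that the hinge and absolute losses are inconsistent for the AUC. Positive results hold when one learns an arbitrary function of pairs (Lei & Shi, 2023), but then the pairs decouple. We know of no earlier description of the scoring function that SVRank learns.

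We show that SVRank can escape quantization, and that whether it does depends on how well ε is approximated by rationals. A pointwise cost holds scores at distance ε from the integers. A pairwise cost holds them at distance ε *from one another*, modulo the integers. Scores are thus linked along the orbits of a rotation of the circle, which are finite or dense according to ε.

In the Gaussian latent-variable model of ordinal data (McCullagh, 1980) with equally spaced thresholds, this picture becomes an identity. The error of SVRank is the functional introduced by Percival (1979) and studied by Mather (1982) and Aubry and Le Daeron (1983), with ε as the rotation number. We use the identity to prove the following, for 0 ≤ ε ≤ 1/2.

| Value of ε | Distribution | Optimal score as a function of quality |
|---|---|---|
| irrational | any | unique and continuous |
| Diophantine | wide quality and noise | analytic, slope exponentially close to 1 |
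| rational | all but countably many noise levels | step function |
| Baire generic | all but countably many noise levels | slope 0 almost everywhere |
| any | low noise | countably many scores cover almost all items |

The methods of that theory are classical, and we credit them where they are used. Our contributions are the identity, the estimates that place SVRank in each regime, and the consequences for ranking. The only result imported from dynamics is Moser's invariant curve theorem.

Section 2 treats arbitrary distributions of integer ratings. Section 3 derives the variational form of the error for rounded ratings. Section 4 determines the optimum in each regime, and Section 5 proves that the algorithm converges to it.

## 2 Targets of SVRank

Let $(x,y)$ be a random item with its rating, where $y\in\mathbb Z$ and $\mathrm E|y|<\infty$. Primes on random variables denote independent copies. Throughout, $0\le\epsilon\le1/2$.

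### 2.1 Cost function

Let $\phi(t)=\max(|t|-\epsilon,0)$. This is the cost encoded by the quadratic program in Section 2.4 of Cortes et al. (2007). For a scoring function $h$ with residual $r=h(x)-y$, the true error is
$$R(h)=\mathrm E\,\phi(r-r').$$
A *target* is a minimizer of $R$ over all measurable functions. Uniqueness is always meant up to null sets and an additive constant. Let $\psi(t)=1_{t>\epsilon}-1_{t<-\epsilon}$.

**Lemma 1.** *Targets exist and are integrable. An integrable $h$ with $\mathrm E[\psi(r-r')\mid x]=0$ almost surely is a target.*

*Proof.* If $R(h)<\infty$, then $h$ is integrable by Fubini's theorem. If moreover $\mathrm Er=0$, then $\mathrm E|r|\le \mathrm E|r-r'|\le R(h)+\epsilon$. Thus some minimizing sequence is bounded in $L^1$. By the theorem of Komlós (1967), it has a subsequence whose averages converge almost surely. The limit is a target, by convexity and Fatou's lemma.

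Since $\psi$ is a subgradient of $\phi$, for any integrable $\xi$,
$$\phi\big(r-r'+\xi(x)-\xi(x')\big)\ge\phi(r-r')+\psi(r-r')\big(\xi(x)-\xi(x')\big).\tag{1}$$
Since $\psi$ is odd, the last term has expectation $2\mathrm E[\xi(x)\psi(r-r')]$, which vanishes under the hypothesis. □

When $r$ has a continuous distribution function $F$, we will use the formula
$$\mathrm E\,\psi(t-r')=F(t-\epsilon)+F(t+\epsilon)-1.\tag{2}$$

### 2.2 Rational and irrational tolerances

The first part of the next theorem is the standard argument of rounding at a random threshold. The second shows that it has no analogue for irrational ε.

**Theorem 1.**

*(a) If $\epsilon=p/q$, then every distribution has a target with values in $\frac1q\mathbb Z$.*

*(b) If ε is irrational, there is a distribution with $x$ uniform on $[0,1]$, $y\in\{0,1\}$, and $\Pr[y=1\mid x]$ continuous and strictly increasing, whose unique target is $h(x)=x$.*

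*Proof.* (a) Let $h$ be a target and let $h_\theta=\lfloor qh+\theta\rfloor/q$, with θ uniform on $[0,1]$. The difference $h_\theta(x)-h_\theta(x')$ has mean $h(x)-h(x')$ and is supported on two consecutive multiples of $1/q$. The function $t\mapsto\phi(t-y+y')$ is affine between them. Hence $\mathrm E_\theta R(h_\theta)=R(h)$, and almost every $h_\theta$ is a target.

(b) Let $\mathcal C$ be the closed convex set of continuous nondecreasing functions $\eta:[0,1]\to[0,1]$ with $\eta(1-x)=1-\eta(x)$. If $\Pr[y=1\mid x]=\eta(x)$, then $r=x-y$ has density $1-\eta(|z|)$ on $(-1,1)$. This density is even, at most 1, and at least 1/2 on $[-1/2,1/2]$. By (2), $G(t)=\mathrm E\psi(t-r')$ is odd, nondecreasing and 2-Lipschitz, with slope at least 1/2 on $[0,1/2]$. Define
$$(T\eta)(x)=\frac{G(x)}{G(x)+G(1-x)}.$$
The denominator is at least 1/4. So $T$ is continuous in the uniform norm and maps $\mathcal C$ to a uniformly Lipschitz set of strictly increasing members of $\mathcal C$. By Schauder's theorem it has a fixed point η. For this η,
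$$\mathrm E[\psi(r-r')\mid x]=(1-\eta(x))G(x)-\eta(x)G(1-x)=0,$$
so $h(x)=x$ is a target.

Let $x+\xi(x)$ be another target, and extend ξ with period 1. Its residual is $r+\xi(r)$, and (1) must be an equality almost surely. Thus, for almost all $(r,r')\in(-1,1)^2$, the quantity $r-r'+\xi(r)-\xi(r')$ is at least ε when $r-r'>\epsilon$, and at most ε when $r-r'<\epsilon$.

Take $z\in(-1,0)$ such that $z$ and $z+\epsilon$ are Lebesgue points of ξ. Average over $r\in(z+\epsilon,z+\epsilon+\delta)$ and $r'\in(z-\delta,z)$, and let $\delta\to0$. This gives $\xi(z+\epsilon)\ge\xi(z)$. Intervals on the opposite sides give the reverse inequality. So ξ has periods 1 and ε, and is constant almost everywhere. □

The distribution in (b) is tailored to ε. We now fix a natural distribution and let ε vary.

## 3 Rounded ratings

From here on, each item has a quality $u=f(x)$ with law $N(\mu,\tau^2)$, and
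$$y=\lfloor u+\sigma Z\rfloor,$$
where $Z$ is standard normal and independent of $x$, and $\sigma,\tau>0$. The item space is arbitrary. Rounding to the nearest integer amounts to shifting μ.

Let Φ be the standard normal distribution function and γ the density of $\sigma Z$. Then $\Pr[y=k\mid x]=\chi(u-k)$, where
$$\chi(z)=\Phi\Big(\frac z\sigma\Big)-\Phi\Big(\frac{z-1}\sigma\Big)=\int_0^1\gamma(z-s)\,ds,\qquad\sum_{k\in\mathbb Z}\chi(z+k)=1.$$
Let ρ be the density of $u$ modulo 1, viewed as a positive periodic function. The variable $v=u-y$ has density $\rho\chi$. We denote its distribution function by $W$.

### 3.1 Form of the targets

Let $\mathcal H$ be the set of nondecreasing functions $H$ on ℝ with $H(u+1)=H(u)+1$.

**Lemma 2.** *Every target equals $H\circ f$ almost surely, for some $H\in\mathcal H$.*

*Proof.* Let $h$ be a target. Put $G(t)=\mathrm E\phi(t-r')$ and $G_u(t)=\sum_k\chi(u-k)G(t-k)$. Replacing $h$ by a constant $t$ on a set $A$ where $|h-t|\le N$ changes $R$ by
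$$2\mathrm E\big[1_A\,(G_u(t)-G_u(h(x)))\big]+O(N\Pr[A]^2).$$
The item distribution has no atoms, so any set of positive probability contains such sets $A$ of arbitrarily small positive probability. Letting $t$ range over the rationals shows that $h(x)$ minimizes $G_{f(x)}$ almost surely.

For $t>t'$, the sequence $G(t-k)-G(t'-k)$ is nonincreasing in $k$ by convexity, and it is not constant, since its limits are $\pm(t-t')$. Each $\Pr[y\ge k\mid u]$ is strictly increasing in $u$. Hence $G_u(t)-G_u(t')$ is strictly decreasing in $u$. For $u_1<u_2$, every minimizer of $G_{u_1}$ is therefore at most every minimizer of $G_{u_2}$. In particular, the minimizer is unique for all but countably many $u$.

Let $H(u)$ be the smallest minimizer of $G_u$. Since $G_{u+1}(t+1)=G_u(t)$, we have $H\in\mathcal H$. □

We will also call such an $H$ a target.

### 3.2 Objective function

The *hull* of $H\in\mathcal H$ is its right-continuous inverse $U(t)=\inf\{u:H(u)>t\}$. A jump of $U$ is an interval of qualities that receive the same score. Adding a constant to $H$ translates the argument of $U$.

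Let $\mathcal U$ be the set of all measurable $U$, monotone or not, such that $U(t)-t$ is bounded and has period 1. Define
$$S(a,b)=\sum_{k\in\mathbb Z}W(a+k)\big(1-W(b+k)\big),\qquad \mathcal A(U)=\int_0^1S\big(U(t),U(t+\epsilon)\big)\,dt.$$
Because of the Gaussian tails, the series converges locally uniformly for complex $a,b$ and for σ near the positive real axis. So $S$ is analytic in $(a,b,\sigma)$. It satisfies $S(a+1,b+1)=S(a,b)$ and
$$\partial_1\partial_2S(a,b)=-\rho(a)\rho(b)J(a,b)<0,\qquad J(a,b)=\sum_k\chi(a+k)\chi(b+k)\le1.\tag{3}$$
In the language of dynamics, $S$ generates an area-preserving twist map and $\mathcal A$ is its Percival functional.

**Proposition 1.** *We have $\min R=2\min_{\mathcal U}\mathcal A$. A function $H\in\mathcal H$ is a target if and only if its hull minimizes $\mathcal A$ over $\mathcal U$.*

*Proof.* Let $H\in\mathcal H$ have hull $U$. Its residual is $H(u)-y=H(v)$, which has distribution function $W\circ U$. Therefore
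$$R(H\circ f)=2\int_{\mathbb R}\Pr[r\le t]\,\Pr[r'>t+\epsilon]\,dt=2\mathcal A(U).\tag{4}$$
Conversely, for any $U\in\mathcal U$, the function $H_U(u)=\int(1_{U(t)<u}-1_{t<0})\,dt$ belongs to $\mathcal H$, and
$$H_U(v')-H_U(v)-\epsilon=\int\big(1_{U(t+\epsilon)<v'}-1_{U(t)<v}\big)dt\le\int1_{U(t+\epsilon)<v'}\,1_{v\le U(t)}\,dt.$$
The right side is nonnegative, so it also bounds the positive part of the left side. Taking expectations gives
$$R(H_U\circ f)\le2\mathcal A(U).\tag{5}$$
Both claims follow from (4), (5) and Lemmas 1 and 2. □

We call the hull of a target an *optimal hull*.

### 3.3 Optimality conditions

For real $a_-,a,a_+$, put
$$g_k=1-W(a_-+k)-W(a_++k),\qquad \mathcal E(a_-,a,a_+)=\sum_k\chi(a+k)\,g_k.$$
The sequence $g_k$ decreases from 1 to −1. Direct differentiation gives $\partial_2S(a_-,a)+\partial_1S(a,a_+)=\rho(a)\mathcal E$, and
$$\frac{\partial\mathcal E}{\partial a}=\sum_k\gamma(a+k)(g_k-g_{k+1})>0,\qquad\frac{\partial\mathcal E}{\partial a_\pm}=-\rho(a_\pm)J(a,a_\pm)<0.\tag{6}$$
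The *triple* of $U$ at $t$ is $(U(t-\epsilon),U(t),U(t+\epsilon))$. We write $\Delta(t)$ for the value of $\partial\mathcal E/\partial a$ at this triple.

**Lemma 3.** *An optimal hull satisfies, for every $t$,*
$$\mathcal E\big(U(t-\epsilon),U(t),U(t+\epsilon)\big)=0,\tag{7}$$
$$\Delta(t)\,\Delta(t+\epsilon)\ge(\min\rho)^2\,J\big(U(t),U(t+\epsilon)\big)^2.\tag{8}$$
*Conversely, a continuous strictly increasing $U\in\mathcal U$ satisfying (7) is an optimal hull.*

*Proof.* By Proposition 1, we may vary $U$ in any bounded periodic direction. The first variation gives (7) almost everywhere, and right-continuity gives it everywhere. The second variation in the direction $\xi/\rho(U)$ then gives
$$\int_0^1\Big[\frac{\Delta(t)}{\rho(U(t))}\xi(t)^2-2J\big(U(t),U(t+\epsilon)\big)\xi(t)\xi(t+\epsilon)\Big]dt\ge0.$$
For $\epsilon=0$ this yields $\Delta\ge2\rho J$, hence (8). For $\epsilon>0$, let ξ equal $\xi_0\ge0$ on $[t,t+\delta]$, equal $\xi_1\ge0$ on $[t+\epsilon,t+\epsilon+\delta]$, and vanish elsewhere modulo 1. Dividing by δ and letting $\delta\to0$ gives
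$$\Delta(t)\xi_0^2+\Delta(t+\epsilon)\xi_1^2\ge2(\min\rho)\,J\big(U(t),U(t+\epsilon)\big)\,\xi_0\xi_1,$$
which implies (8).

For the converse, let $h=U^{-1}\circ f$. Given $f(x)=U(t)$, the residual equals $t+k$ with probability $\chi(U(t)+k)$. By (2) with $F=W\circ U$, the quantity $\mathrm E[\psi(r-r')\mid x]$ is minus the left side of (7). Lemma 1 applies. □

The next proof is the usual comparison argument of Aubry–Mather theory.

**Proposition 2.** *If ε is irrational, the target is unique and continuous.*

*Proof.* By (3), $S$ is submodular. So the pointwise minimum and maximum of two optimal hulls are optimal hulls. Suppose two optimal hulls $U_1\le U_2$ agree at a point $t$. By (6) and (7) they agree at $t\pm\epsilon$, hence on the dense set $t+\mathbb Z+\epsilon\mathbb Z$, hence everywhere.

Applied to $U\le U(\cdot+\delta)$, this shows that an optimal hull is strictly increasing. So targets are continuous.

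Now let $U_1,U_2$ be any optimal hulls. Their minimum agrees with one of them at 0, so they are comparable. The same holds for their translates. Let $s^*=\inf\{s:U_1\le U_2(\cdot+s)\}$, which is finite. Then $U_2(\cdot+s^*-\delta)\le U_1\le U_2(\cdot+s^*+\delta)$ for all $\delta>0$. Thus $U_1=U_2(\cdot+s^*)$ at the continuity points of the latter, and so everywhere. □

## 4 Resolution of SVRank

### 4.1 Diophantine tolerances

For $\alpha>0$, call ε *α-Diophantine* if $|q\epsilon-p|\ge\alpha/q^2$ for all integers $p$ and $q\ge1$. By a union bound, a fraction at least $1-4\alpha$ of $[0,1/2]$ has this property. Every quadratic irrational has it for some α.

We use the theorem of Moser (1962) in its Lagrangian form; see Levi and Moser (2001) and de la Llave (2008), applied to the approximate solution $U(t)=t$. Let
$$\Omega=\{(a,b)\in\mathbb C^2:\ |\mathrm{Im}\,a|<1,\ |\mathrm{Im}\,b|<1,\ |b-a|<2\}.$$

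**Invariant curve theorem.** *For each $\alpha>0$ there are $\delta_0,c_0>0$ with the following property. Let $\epsilon\in[0,1/2]$ be α-Diophantine. Let $\mathcal L(a,b)=L(b-a)+P(a,b)$, with both terms holomorphic on Ω and real for real arguments. Assume that $P(a+1,b+1)=P(a,b)$, $|L''-1|\le\delta_0$ and $|P|\le\delta\le\delta_0$. Then the equation*
$$\partial_2\mathcal L\big(U(t-\epsilon),U(t)\big)+\partial_1\mathcal L\big(U(t),U(t+\epsilon)\big)=0\tag{9}$$
*has a real-analytic solution $U\in\mathcal U$ with $|U'-1|\le c_0\delta$ on ℝ.*

**Theorem 2.** *For each $\alpha>0$ there are $s_\alpha,c_\alpha$ such that the following holds. If ε is α-Diophantine and $s=\min(\sigma,\tau)\ge s_\alpha$, then the unique target $H$ is analytic and strictly increasing, and for all $u_1\ne u_2$,*
$$\Big|\frac{H(u_2)-H(u_1)}{u_2-u_1}-1\Big|\le c_\alpha e^{-4s^2}.$$

*Proof.* Assume $s\ge2$. Implied constants are absolute. Let $V(a)=S(a,a)$. Summing the identity
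$$2A(1-B)=(A-B)^2+A(1-A)+B(1-B)+(A-B)$$
over $A=W(a+k)$ and $B=W(b+k)$ gives
$$2S(a,b)=\int_a^b\!\!\int_a^b\rho(z)\rho(z')J(z,z')\,dz\,dz'+V(a)+V(b)-\int_a^b\rho.$$
Constants and terms of the form $\Theta(b)-\Theta(a)$ do not contribute to (9). So (7) is equivalent to (9) for
$$\mathcal L(a,b)=\sqrt\pi\,\sigma\Big[\int_a^b\!\!\int_a^b\rho(z)\rho(z')J(z,z')\,dz\,dz'+2V(a)-2V(0)\Big].\tag{10}$$
We estimate $J$, ρ and $V$ in turn.

Let $W_0(z)=\int_{-\infty}^0\chi(z+t)\,dt$. We have $|\chi(z)|\le e^{(\mathrm{Im}\,z)^2/2\sigma^2}\chi(\mathrm{Re}\,z)$. So both $\sum_k|\chi(z+k)|$ and $|W_0(z)|$ are at most $e^{(\mathrm{Im}\,z)^2/2\sigma^2}$. For complex $|d|<2$, consider the entire periodic functions
$$F_1(a)=J(a,a+d),\qquad F_2(a)=\sum_k\chi(a+k)\big(1-2W_0(a+k)\big).$$
Both are $O(e^{\sigma^2})$ on $|\mathrm{Im}\,a|\le\sigma^2$, so their $n$th Fourier coefficients are $O(e^{\sigma^2-2\pi|n|\sigma^2})$. On $|\mathrm{Im}\,a|\le1$, each thus differs from its mean by $O(e^{-5\sigma^2})$. The mean of $F_2$ is $\int\chi(1-2W_0)=0$. The mean of $F_1$ is
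$$\bar J(d)=\int\chi(z)\chi(z+d)\,dz=\frac1{2\sqrt\pi\,\sigma}\int_{-1}^1(1-|z|)\,e^{-(d+z)^2/4\sigma^2}dz=\frac{1+O(\sigma^{-2})}{2\sqrt\pi\,\sigma}.$$

Next, $\rho(z)=\sum_ne^{-2\pi^2\tau^2n^2}e^{2\pi in(z-\mu)}$. Put $\eta=e^{-2\pi^2\tau^2}$. On $|\mathrm{Im}\,z|\le1$, both $\rho-1$ and its periodic primitive of mean zero are $O(\eta)$. On horizontal lines in that strip, $\sup|\chi|$ and $\int|\chi'|$ are $O(1/\sigma)$. Integration by parts gives $W-W_0=O(\eta/\sigma)$. Therefore
$$V'(a)=\rho(a)\sum_k\chi(a+k)\big(1-2W(a+k)\big)=O\big(e^{-5\sigma^2}+\eta/\sigma\big).$$
Since $V$ is periodic, $V(a)-V(0)$ obeys the same bound.

Substituting in (10) gives $\mathcal L=L(b-a)+P$ on Ω, where
$$L(d)=\sqrt\pi\,\sigma\int_0^d\!\!\int_0^d\bar J(z-z')\,dz\,dz',\qquad P=O\big(\sigma e^{-5\sigma^2}+\eta\big)=O(e^{-4s^2}).$$
Moreover $L''=2\sqrt\pi\sigma\bar J=1+O(\sigma^{-2})$. For large $s$, the invariant curve theorem gives an analytic solution of (7) with $|U'-1|=O(c_0e^{-4s^2})\le1/2$. By Lemma 3, $H=U^{-1}$ is a target. By Proposition 2, it is the only one. □

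### 4.2 Low noise

Noise is needed for this result. When there is little of it, almost every item is tied with others, whatever the value of ε. The proof uses a second-order test in the spirit of Mather (1984), followed by a contraction of the kind used by Aubry and Abramovici (1990).

**Theorem 3.** *Fix μ and τ. There are $\sigma_0,c_1>0$ such that, for every $\sigma<\sigma_0$ and every $\epsilon\in[0,1/2]$, the target $h$ is unique. With a suitable additive constant, it satisfies for all $n\ge1$*
$$\Pr\big[h(x)\notin\mathbb Z+\{j\epsilon:|j|<n\}\big]\le\Big(\frac{c_1}{\log(1/\sigma)}\Big)^n\le2^{-n}.$$

*Proof.* Let $U$ be an optimal hull and let $\ell=\sqrt{2\log(1/\sigma)}$. We take σ small. The letter $c$ denotes positive constants which, like all implied constants, depend only on ρ.

*Step 1: the hull stays near the integers.* Consider a triple $(a_-,a,a_+)$ of $U$, shifted by an integer so that $a\in[0,1]$. Since $2\epsilon\le1$, we have $a_-\le a\le a_+\le a_-+1$. So one of $a_\pm$ lies in $[0,1]$. As $\chi\ge1/3$ on $[0,1]$, this neighbor satisfies $J(a,a_\pm)\ge1/9$.

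By (6), $\Delta(t)\le2\gamma(\mathrm{dist}(U(t),\mathbb Z))\le2\gamma(0)$ for all $t$. Then (8) gives $\gamma(\mathrm{dist}(a,\mathbb Z))\ge c\sigma$. Since $\gamma(2\sigma\ell)<\sigma^3$, it follows that $\mathrm{dist}(a,\mathbb Z)\le2\sigma\ell$.

The integer nearest to $U(t)$ is nondecreasing and right-continuous, and it increases by 1 over a period. After a translation, which fixes the additive constant of $h$, we can therefore write
$$U(t)=\lfloor t\rfloor+\sigma s(t),\qquad|s(t)|\le2\ell,\tag{11}$$
with $s$ periodic.

*Step 2: $\gamma(U(t))\ge c\ell^2$ for $t\in[0,1)$.* Write $s=s(t)$ and $s_\pm=s(t\pm\epsilon)$. By (11), equation (7) becomes
$$\Phi(s)\,g_0+\Phi(-s)\,g_1=O(\sigma^2).\tag{12}$$
We have $\chi(z)=\chi(1-z)\le\Phi(z/\sigma)$, and $\chi\ge1/3$ on $[0,1]$. So for $|z|\le2\ell$, each of $W(\sigma z)$ and $1-W(1-\sigma z)$ is
$$\text{at least }c\sigma\max(z,0)\quad\text{and at most }O\big(\sigma(1+\max(z,0))\big).\tag{13}$$
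There are three ranges of $t$, some of which may be empty.

- *Middle*, $t\in[\epsilon,1-\epsilon)$. Here $a_\pm=\sigma s_\pm$, so $g_0=1+O(\sigma\ell)$ and $g_1=-1+O(\sigma\ell)$. By (12), $|s|\le1$.
- *Left*, $t\in[0,\epsilon)$. Here $a_-=-1+\sigma s_-$ and $a_+=\sigma s_+$. So $g_0=1+O(\sigma\ell)$ and
$$-g_1=W(\sigma s_-)-\big(1-W(1+\sigma s_+)\big)=O(\sigma\ell).$$
By (12), $\Phi(s)=O(\sigma\ell)$, so $s\le-\ell/2$.
- *Right*, $t\in[1-\epsilon,1)$. Here $a_-=\sigma s_-$ and $a_+=1+\sigma s_+$. So $g_1=-1+O(\sigma\ell)$ and
$$g_0=\big(1-W(1+\sigma s_+)\big)-W(\sigma s_-)=O(\sigma\ell).$$
By (12), $s\ge\ell/2$.

In the middle range, $\gamma(U(t))\ge c/\sigma$, which suffices.

If $t$ is in the left range, then modulo 1 the point $t-\epsilon$ is in the right range and $t+\epsilon$ is not in the left range. So $s_-\ge\ell/2$ and $s_+\ge-1$. By (13), $-g_1\ge c\sigma\ell$, and by (12), $\Phi(s)\ge c\sigma\ell$. In the right range, likewise, $s_+\le-\ell/2$ and $s_-\le1$, so $\Phi(-s)\ge c\sigma\ell$. In both cases Mills' inequality gives
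$$\gamma(\sigma s)\ge|s|\,\Phi(-|s|)/\sigma\ge c\ell^2.$$
Note also that $g_0-g_1\ge1/2$ in all three ranges.

*Step 3: contraction.* Let $(a_-,a,a_+)$ and $(b_-,b,b_+)$ be triples of optimal hulls normalized as in (11), taken at any two points of $[0,1)$. Since γ is unimodal, $\gamma\ge c\ell^2$ between $a$ and $b$. By (6) and (7),
$$c\ell^2|a-b|\le|\mathcal E(a_-,b,a_+)|\le(\max\rho)\big(|a_--b_-|+|a_+-b_+|\big).$$
Thus, with $\lambda=O(\ell^{-2})<1/2$,
$$|a-b|\le\lambda\big(|a_--b_-|+|a_+-b_+|\big).\tag{14}$$
For two hulls at the same point, (14) gives $\|U_1-U_2\|_\infty\le2\lambda\|U_1-U_2\|_\infty$. This proves uniqueness.

Let ν be the probability measure $dU$ on $\mathbb R/\mathbb Z$. It is the law of $H(u)$ modulo 1 for uniform $u$. For one hull at two points, (14) gives
$$\nu(B)\le\lambda\big(\nu(B-\epsilon)+\nu(B+\epsilon)\big)$$
for all intervals $B=(t,t']\subset(0,1)$, hence for all Borel sets $B$ not containing 0.

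Let $B_n$ be the complement of $\{j\epsilon:|j|<n\}$, so that $B_0$ is the whole circle. For $n\ge1$ we have $0\notin B_n$ and $B_n\pm\epsilon\subset B_{n-1}$. Hence $\nu(B_n)\le(2\lambda)^n$. The probability in the statement is at most $(\max\rho)\,\nu(B_n)$. □

For irrational ε, the target in Theorem 3 is continuous by Proposition 2, yet it is constant on each of countably many intervals that together have full measure. It is a devil's staircase.

### 4.3 Rational and generic tolerances

Theorem 1(a) provides one quantized target for each rational ε. It leaves open that a smooth one exists as well. We exclude this by analytic continuation from low noise. Arnaud et al. (2023) use continuation in a similar way for periodic tori.

**Theorem 4.** *Fix μ and τ. For all but countably many $\sigma>0$, the following hold.*

*(a) For every rational $\epsilon\in[0,1/2]$, every target is a step function with finitely many steps per unit interval.*

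*(b) For every ε in a dense $G_\delta$ subset of $[0,1/2]$, every target has derivative zero almost everywhere.*

*Proof.* (a) It suffices to show that each $\epsilon=p/q$, in lowest terms, has countably many exceptional σ. For $a\in\mathbb R^q$, set $a_q=a_0+p$ and
$$A(a)=\sum_{j=0}^{q-1}S(a_j,a_{j+1}),\qquad B(a_0,\sigma)=\min_{a_1,\dots,a_{q-1}}A(a).$$
We have $S\ge0$ and $S(a,b)\ge\int_b^a\rho\ge a-b-1$. So on a sublevel set of $A$, the increments $a_{j+1}-a_j$ are bounded below, uniformly in σ. They sum to $p$, so they are bounded. Hence $B$ is well defined, continuous, and periodic in $a_0$. Let $M_\sigma$ be the set of minimizers of $B(\cdot,\sigma)$.

*Relation to targets.* For every $U\in\mathcal U$,
$$q\mathcal A(U)=\int_0^1A\big(U(t),U(t+\epsilon),\dots,U(t+(q-1)\epsilon)\big)\,dt.$$
Given $a$, let $U_a$ equal $a_j+k$ on $[j\epsilon+k,\,j\epsilon+k+1/q)$, for $0\le j<q$ and $k\in\mathbb Z$. Then $q\mathcal A(U_a)=A(a)$, so $q\min\mathcal A=\min A$. It follows, using right-continuity, that every optimal hull takes its values in $M_\sigma$. Conversely, if $a$ minimizes $A$, then by (5) the function $H_{U_a}$ is a target, and it has a jump at $a_0$.

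*$B$ is analytic near every $(a_0,\sigma)$ with $a_0\in M_\sigma$.* This is clear for $q=1$. Let $q\ge2$ and let $a$ minimize $A$.

First, $a$ is the only minimizer with first coordinate $a_0$. Indeed, the coordinatewise minimum and maximum of two such minimizers are minimizers, by (3). They are ordered, they agree at index 0, and they satisfy $\mathcal E(a_{j-1},a_j,a_{j+1})=0$ for all $j$, where $a_{-1}=a_{q-1}-p$. By (6) they agree at every index.

Second, the Hessian $Q$ of $A$ at $a$ is positive definite on $\{\zeta:\zeta_0=0\}$. Indeed, $Q$ is positive semidefinite, its off-diagonal entries are nonpositive, and $Q_{j,j+1}<0$. If $\zeta^\top Q\zeta=0$, then $|\zeta|^\top Q|\zeta|\le0$, so $Q|\zeta|=0$. Row $j$ of this equation shows that $\zeta_j=0$ implies $\zeta_{j+1}=0$.

By the first fact and the bound on the increments, the minimizers defining $B$ at nearby $(a_0,\sigma)$ are close to $a$. By the second and the implicit function theorem, they depend analytically on $(a_0,\sigma)$.

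*Continuation in $a_0$.* Near an accumulation point of $M_\sigma$, the function $B(\cdot,\sigma)$ is analytic, hence constant. So the set of accumulation points of $M_\sigma$ is open and closed. Either $M_\sigma$ is finite modulo 1, in which case (a) holds for this ε, or $M_\sigma=\mathbb R$.

*Continuation in σ.* Let $\Sigma=\{\sigma:M_\sigma=\mathbb R\}$, a closed subset of $(0,\infty)$. Let $\sigma^*>0$ be an accumulation point of Σ. By periodicity and compactness, $B$ is analytic on a strip $\mathbb R\times(\sigma^*-\delta,\sigma^*+\delta)$. For each $a_0$, the function $B(a_0,\sigma)-B(0,\sigma)$ vanishes on Σ, hence throughout $(\sigma^*-\delta,\sigma^*+\delta)$. So the set of accumulation points of Σ is open and closed in $(0,\infty)$.

For $\sigma<\sigma_0$, the target is unique by Theorem 3 and has only countably many jumps, so $M_\sigma\ne\mathbb R$. Hence Σ has no accumulation point in $(0,\infty)$, and it is countable.

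(b) Fix σ for which (a) holds. For $H\in\mathcal H$, view $dH$ as a probability measure on the circle and let
$$\Lambda(H)=\int_0^1\min(H'(u),1)\,du=\inf_\theta\Big[\int\theta\,dH+\int(1-\theta)\,du\Big],$$
where θ ranges over the continuous functions from the circle to $[0,1]$. Both expressions give the mass of the minimum of the measures $dH$ and $du$. The second shows that Λ is upper semicontinuous under weak convergence.

Let $\epsilon_i\to\epsilon$ and let $H_i$ be corresponding targets with $H_i(0)=0$. Then $|H_i(u)-u|\le1$. By Helly's theorem, a subsequence converges pointwise to some $H\in\mathcal H$. Since $R$ is jointly Lipschitz in $h\in L^1$ and ε, the limit is a target for ε. Therefore the set
$$E_n=\{\epsilon:\text{some target has }\Lambda(H)\ge1/n\}$$
is closed. By (a) it contains no rational number. The complement of $\bigcup_nE_n$ is the required dense $G_\delta$ set. □

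Theorems 2 and 4 show that all three behaviors occur for a single distribution.

**Corollary 1.** *There is an $s$ such that, for every μ, every $\tau\ge s$, and all but countably many $\sigma\ge s$:*

- *for at least 99% of the values $\epsilon\in[0,1/2]$, the target reproduces every difference of quality to within 1%;*
- *for every rational ε, every target is a step function;*
- *for a residual set of ε, the target is continuous and has derivative zero almost everywhere.*

## 5 Convergence of the algorithm

Given $m$ i.i.d. examples, SVRank returns the minimizer $h_m$ of
$$\|h\|_K^2+\frac C{m^2}\sum_{i,j=1}^m\phi\big((h(x_i)-y_i)-(h(x_j)-y_j)\big).$$
Assume that $K(x,x)\le\kappa^2$ and that the reproducing kernel Hilbert space is separable and dense in $L^1$ of the item distribution. Gaussian kernels on $\mathbb R^N$ satisfy these assumptions. Let
$$d(h)=\inf_{h^*}\mathrm E\min\big(1,|h(x)-h^*(x)|\big),$$
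where $h^*$ ranges over all targets.

**Proposition 3.** *If $C\to\infty$ and $C/m\to0$, then $d(h_m)\to0$ in probability.*

*Proof.* We first use the stability argument of Bousquet and Elisseeff (2002) and Cortes et al. (2007). Suppose that replacing one example changes $h_m$ by ξ. Strong convexity and the Lipschitz property of φ give $2\|\xi\|_K^2\le8C\kappa\|\xi\|_K/m$. So the cost of any fixed pair changes by at most $8C\kappa^2/m$. Replacing two examples, and comparing the objective at $h_m$ with its value at a fixed $h$, gives for $m\ge2$
$$\mathrm E\,R(h_m)\le R(h)+\frac{2\|h\|_K^2}C+\frac{16C\kappa^2}m.$$
By density and Markov's inequality, $R(h_m)\to\min R$ in probability.

It remains to show that any deterministic sequence with $R(h_n)\to\min R$ has a subsequence along which $d(h_n)\to0$. Center the residuals. As in Lemma 1, the sequence is then bounded in $L^1$. So along a subsequence, $(f(x),h_n(x))$ converges in law to some pair $(u,z)$.

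Regard $(u,z)$ as an item of $\mathbb R^2$ with quality $u$ and score $z$. The residuals converge in law, so by Fatou's lemma this scoring function has error at most $\min R$. By Proposition 1, that minimum does not depend on the item space. Lemma 2 then gives $z=H(u)$ almost surely, for a target $H$. Since $H$ is continuous almost everywhere, $\mathrm E\min(1,|h_n(x)-H(f(x))|)\to0$ along the subsequence. □

Under the hypotheses of Theorem 2, the probability that SVRank orders two fresh items differently from their qualities therefore tends to zero. Under those of Theorem 3, its predicted magnitude tends to zero for a positive fraction of the pairs of distinct quality.

## 6 Conclusion

On integer ratings, the tolerance of SVRank acts as a rotation number. A choice such as ε = 0.1 always admits an optimal scoring function quantized in tenths of a rating, however much data is available. With a Diophantine choice such as $(3-\sqrt5)/2$, and with enough spread in both quality and noise, the algorithm recovers arbitrarily small differences of quality. Pointwise regression with the same cost has a quantized optimum for every ε. By the compactness argument of Theorem 4(b), the targets for rational tolerances close to an irrational one approach its target, so in finite precision the relevant quantity is the size of the denominator.

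Theorem 1 applies to bounded rating scales. The results of Sections 3 to 5 assume that ratings are not clipped, and our thresholds $s_\alpha$ and $\sigma_0$ are not explicit. We leave open the effect of clipping, the location of the transition between Theorems 2 and 3, and the sample size at which the steps become visible.
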